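# TriLight: The Step–Congestion Tradeoff of Uncoded AllReduce on Rings, to Leading Order

Claude

*Autonomous unpublished manuscript*

## Abstract

AllReduce on a ring of $n$ nodes finishes in few steps only if messages travel far, and long messages compete for links. The bandwidth-optimal variant of Trivance takes $2\log_3 n$ steps and has $\frac23\log_3 n$ times the ideal transmission delay. For Swing, the figures are $2\log_2 n$ and $\frac13\log_2 n$. We ask whether these constants are forced, and how much congestion each additional step can remove.

We answer both questions for two-port rings in the synchronous, congestion-aware cost model, among all schedules that do not code across blocks of the vector. For $2\lceil\log_3 n\rceil\le T\le n^{o(1)}$ steps, the least delay is $(1+o(1))\rho T/2$, where $\rho\le\frac23$ solves $H(\rho)=2\log_3 n/T$ and $H$ is the ternary entropy function. The lower bound rests on the fact that every spanning broadcast tree assigns distinct balanced-ternary words to the links. The matching algorithm, TriLight, uses the words with the fewest nonzero digits.

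As $n\to\infty$, bandwidth-optimal Trivance is therefore optimal at its own step count, but 5.7% more steps remove 21% of its delay. Swing's delay can be cut by 32% with no additional steps. We also determine the optimal completion time to leading order for every fixed ratio of transmission cost to startup cost. The gains are asymptotic, and we claim none for small rings.

## 1 Introduction

AllReduce gives every node the sum of the vectors held by all nodes. On a direct-connect network, its cost has two main parts: a startup latency for each step, and the time the busiest link needs to carry its traffic in that step. On a ring, the two pull in opposite directions. The Ring algorithm [4] has ideal transmission delay but needs linearly many steps. Recursive Doubling [3] needs logarithmically many, at the price of a logarithmic factor in delay.

Recent algorithms compete on the constants in front of these logarithms. Swing [2] lowers the delay factor from $\frac12\log_2 n$ to $\frac13\log_2 n$. Trivance, due to Juerss, Addanki and Schmid [1], combines the data arriving on both ports in a *joint reduction*. This lowers the step count from $2\log_2 n$ to $2\log_3 n$, with a delay factor of $\frac23\log_3 n\approx0.42\log_2 n$. Neither algorithm dominates the other, and neither analysis tells us the best delay at a given step count.

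In this paper, we determine that delay to leading order. The key observation is that the $\frac23$ in Trivance is the fraction of nonzero digits in a random ternary word. Every link of the ring needs its own word, and pays once for each nonzero digit. Trivance uses all words of length $\log_3 n$. With more steps there are more words than links, and we can keep the sparse ones.

Our contributions, all for uncoded schedules on two-port rings, are as follows:

- We determine exactly the least total length of a $t$-step broadcast or reduction tree, for all $3\le n\le3^t$ (Theorem 4).
- We prove a lower bound for all AllReduce schedules, including those without a Reduce-Scatter and AllGather structure (Theorem 6).
- We introduce TriLight, which matches this bound up to a factor $1+o(1)$ for $2\lceil\log_3 n\rceil\le T\le n^{o(1)}$ steps and is asymptotically bandwidth-optimal (Theorem 7).
- We determine the corresponding tradeoff without joint reductions for logarithmic step counts. Swing is asymptotically optimal in that class (Theorem 9).
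- We derive the leading term of the optimal completion time for fixed cost parameters (Corollary 10).

## 2 Model and Preliminaries

### 2.1 Steps, Delay and Volume

The nodes are $\mathbb Z_n$. Link $u$ joins $u$ and $u+1$, and its two directions have separate capacity. In each synchronous step, a node sends at most two messages and receives at most two. The *length* of a message is the number of links it crosses.

Our lower bounds let a message take either arc and let both messages of a node leave in the same direction. Our algorithms use shortest paths and at most one message per direction at each node.

Each node starts with a vector of size $m$, which we treat as arbitrarily divisible. Following [1], a schedule with $T$ steps costs

$$C=T\alpha+\Theta\, m\beta,\qquad \Theta=\frac1m\sum_{k=1}^{T}\ \max_{\text{directed links}}\ (\text{data crossing the link in step }k).$$

Here $\alpha$ is the startup latency and $\beta$ the inverse link bandwidth. We call $\Theta$ the *delay*. A schedule is *asymptotically bandwidth-optimal* if every node sends at most $(2+o(1))m$ data.

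### 2.2 Uncoded Schedules and Trees

A schedule may split the vector into any number of blocks and treat each differently. It is *uncoded* if every transmitted value belongs to one block, has the size of that block, and is computed from values of that block only. All algorithms compared in [1] are uncoded, and so is every schedule below.

Our lower bounds use only one consequence of correctness. For each block and all nodes $u\ne v$, some chain of messages carrying that block leads from $u$ to $v$ in increasing steps. We write $\Theta^*(n,T)$ for the infimum of the delay over schedules with at most $T$ steps.

A *$t$-step broadcast tree* on a node set $S$ has a root that is informed initially. Every other node of $S$ receives one message, within $t$ steps, from a node informed in an earlier step. The port limits apply. A *reduction tree* is a broadcast tree with time and directions reversed.

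### 2.3 Ternary Words

The *weight* of a word in $\{+,0,-\}^t$ is its number of nonzero digits. For $n\le3^t$, let $W(n,t)$ be the average weight of the $n$ lightest words. The ternary entropy function

$$H(x)=x\log_3 2-x\log_3x-(1-x)\log_3(1-x)$$

increases from $0$ to $1$ on $[0,\frac23]$. We use the standard estimate

$$\binom tr2^r\ \ge\ \frac{3^{tH(r/t)}}{t+1}\tag{1}$$

and the identity

$$(1+2y)\,y^{-x}=3^{H(x)}\qquad\text{for } y=\frac{x}{2(1-x)}.\tag{2}$$

### 2.4 State-of-the-art Algorithms

Throughout, algorithm names refer to the bandwidth-optimal variants.

**Recursive Doubling and Swing.** For $n$ a power of two, both take $2\log_2n$ steps. Their delays are $\frac12\log_2n$ and $\frac13\log_2n$ to leading order [1, 2]. They use the second port for a *mirrored* collective on half of the vector.

**Trivance.** For $n=3^s$, a Reduce-Scatter at distances $\pm1,\pm3,\dots,\pm3^{s-1}$ is followed by its reversal. This takes $2s$ steps with delay $\frac23s$.

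**Hierarchical Ring.** For odd $b$ and $n$ a power of $b$, one can run bidirectional Ring algorithms at strides $1,b,b^2,\dots$. This takes $(b-1)\log_bn$ steps with delay $(1-\frac1b)\log_bn$. Trivance is the case $b=3$.

## 3 Motivation

Follow one block through the AllGather of Trivance. At any time, the informed nodes cut the ring into arcs. In the next step, both ends of each arc send inward across one third of it. Record for each link whether it is crossed clockwise ($+$), counterclockwise ($-$), or not at all ($0$). After $s$ steps, the $3^s$ links show all $3^s$ words, and the traffic on a link is the weight of its word.

This suggests using longer but lighter words. Two difficulties arise.

First, the resulting trees are irregular. A single tree loads the links unevenly, while rotated copies would require a node to address many peers in one step.

Second, a general schedule need not subdivide arcs in this way. It may recruit distant senders, let messages cross, or compute the same sum at many nodes. To prove optimality, we must find the words inside an arbitrary schedule.

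## 4 TriLight

### 4.1 Communication Pattern

Let $3\le n\le3^t$. Take the $n$ lightest words of length $t$, breaking ties so that all but at most one appear together with their negation. Sort them lexicographically, with $+$ before $0$ before $-$. Assign them to the links clockwise, starting at the root.

The links whose words begin with a prefix $p$ form an arc $[p]$. In step $k$, for each prefix $p$ of length $k-1$:

- the counterclockwise end of $[p]$ sends clockwise across $[p+]$, if that arc is nonempty;
- the clockwise end of $[p]$ sends counterclockwise across $[p-]$, if that arc is nonempty.

**Lemma 1 (Light trees).** *This is a $t$-step broadcast tree spanning the ring. Its total length is $nW(n,t)$, the messages of each step are link-disjoint, and no message is longer than $(n+1)/3$.*

*Proof.* The chosen words are closed under replacing a digit by $0$. Hence $[p0]$ is nonempty whenever $[p]$ is, so the receivers are distinct interior nodes of $[p]$. By induction, the nodes informed after step $k$ are exactly the ends of the nonempty arcs with prefixes of length $k$. Each of them borders one such arc on each side, so the port limits hold. After step $t$, every arc is a single link and all nodes are informed.

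A link is crossed in step $k$ exactly when its $k$-th digit is nonzero, and then only once. This gives the total length and the disjointness.

By closure, a longest message of step $k$ crosses $[0^{k-1}+]$ or $[0^{k-1}-]$. These two arcs differ in size by at most one, and neither is larger than $[0^k]$. So neither exceeds $(n+1)/3$. ∎

For $n=3^t$ this is the tree of Trivance. For $n=2t+1$ it forwards from neighbor to neighbor in both directions.

### 4.2 Balancing the Load with Lanes

To run many rotated trees at once, we give each its own nodes. Choose an odd $b\ge3$ and $M=b^a\le\sqrt n$. Divide the ring into $N=\lceil n/M\rceil$ consecutive cells of size $M$ or $M-1$, which is possible because $NM-n<M\le N$. For $1\le i\le M-1$, *lane $i$* consists of the $i$-th node of every cell and forms a virtual ring of $N$ nodes.

TriLight splits the vector into $M-1$ equal blocks and proceeds in three phases.

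1. **Local reduction.** Each node's contribution to block $i$ is reduced at a nearest node of lane $i$, using $a$ levels of the radix-$b$ Hierarchical Ring pattern. For $b=3$, this is the pattern of the first $a$ steps of Trivance.
2. **Lane reduction.** Each lane reduces its block along its own rotated and possibly reflected copy of a tree on the $N$-ring.
3. **Broadcast.** Both phases run backward to distribute the results.

**Lemma 2 (Lanes).** *Let $t\ge\log_3n$ be an integer with $t^3<M$. Suppose a broadcast tree spans the $N$-ring in $t'\le t$ steps and has total length $NW$. Suppose its messages are link-disjoint within each step and have length at most $(N-1)/2$. Then suitable rotations and reflections give an AllReduce with $2t'+a(b-1)$ steps and delay at most $W+a+2$. Every node sends at most $(2+3/t^2)m$ data.*

Each node lies in at most one lane, so lanes never compete for ports. Random rotations bring every link close to the average load in every step. Appendix B gives the calculation.

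### 4.3 Proof of Optimality

We first show that every tree contains ternary words. For a tree, let $\ell(u)$ be the number of its messages that cross link $u$.

**Lemma 3 (Distinct words).** *For every $t$-step broadcast or reduction tree on a set $S$, there are distinct words $w(u)\in\{+,0,-\}^t$, one for each $u\in S$, such that $w(u)$ has weight at most $\ell(u)$.*

*Proof.* By reversal, it suffices to treat broadcast trees. Give the root $3^t$ tokens, and let each message of step $k$ carry $3^{t-k}$ of them. A node informed in step $k$, where $k=0$ for the root, obtains $3^{t-k}$ tokens. It passes on at most

$$2\sum_{i=k+1}^t3^{t-i}=3^{t-k}-1.$$

So each $u\in S$ keeps $\kappa(u)\ge1$ tokens. All other nodes keep none, and $\sum_u\kappa(u)=3^t$.

Let $\phi(u)$ be the net number of tokens crossing link $u$ clockwise. At every node, including the root, conservation gives

$$\phi(u-1)-\phi(u)\equiv\kappa(u)\pmod{3^t}.$$

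For distinct $u,v\in S$, the difference $\phi(u)-\phi(v)$ is therefore congruent to $\kappa(u+1)+\dots+\kappa(v)$. This sum includes $\kappa(v)$ and omits $\kappa(u)$, so it lies strictly between $0$ and $3^t$. The values $\phi(u)$, $u\in S$, are thus distinct modulo $3^t$.

Each $\phi(u)$ is a sum of $\ell(u)$ terms $\pm3^i$. Repeatedly cancel opposite terms, replace $\pm(3^i+3^i)$ by $\pm(3^{i+1}-3^i)$, and discard any term $\pm3^t$ as soon as it appears. Each operation preserves the residue. It either lowers the number of terms, or keeps that number and raises the bounded sum of exponents. The process therefore ends, with at most one term for each exponent below $t$. The signs of these terms form $w(u)$. ∎

Lemmas 1 and 3 together settle the problem for a single tree.

**Theorem 4 (Shortest trees).** *For $3\le n\le3^t$, the least total length of a $t$-step broadcast or reduction tree spanning the ring is exactly $nW(n,t)$.*

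For $n=3^s$, consider any $s$-step Reduce-Scatter followed by an $s$-step AllGather. Each block travels a total length of at least $\frac43ns$ over $2n$ directed links, so $\Theta\ge\frac23s$. Trivance is exactly optimal among these schedules.

A general schedule has no such phases. We show that it still has a step at which reduction turns into broadcast for most nodes.

**Lemma 5 (Turning step).** *Consider a schedule with delay $\Theta$ and an integer $2\le L\le n$. There are a block, a step $\tau$ and a set $U$ of at least $(1-2/L)n$ nodes such that:*

1. *the messages carrying the block have total length at most $2n\Theta$;*
2. *at most $2L\Theta$ reduction trees, made of these messages from steps before $\tau$, cover $U$;*
3. *at most $2L\Theta$ broadcast trees, made of these messages from steps after $\tau$, cover $U$.*

The idea is to cut the ring at $L$ links that few messages cross. The step $\tau$ is the first by which every input has entered one of those messages. Applying Lemma 3 on both sides of $\tau$ gives the following inequality. Both proofs are in Appendix A.

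**Theorem 6 (Lower bound).** *Every uncoded AllReduce schedule on the two-port ring with $T$ steps and delay $\Theta$ satisfies*

$$n^2\ \le\ (4\Theta+5)^4\,(1+2y)^T\,y^{-2\Theta-1}\qquad\text{for all }0<y\le1.$$

Optimizing $y$ produces the same entropy that counts the words used by TriLight (Appendix B).

**Theorem 7 (Step–delay tradeoff).** *Let $n\to\infty$ and $2\lceil\log_3n\rceil\le T\le n^{o(1)}$. Define $\rho\in(0,\frac23]$ by $H(\rho)=2\log_3n/T$. Then*

$$\Theta^*(n,T)=(1+o(1))\,\frac{\rho T}2.$$

*TriLight attains this delay and is asymptotically bandwidth-optimal.*

### 4.4 Generalizing to Polynomial Step Counts

With polynomially many steps, the lightest words have bounded weight and the tradeoff becomes a staircase. Between its jumps, Hierarchical Ring is asymptotically optimal. The proof is in Appendix B.

**Proposition 8.** *For a fixed integer $r\ge2$ and a fixed $\gamma$ with $\frac1r<\gamma<\frac1{r-1}$, we have $\Theta^*(n,\lceil n^\gamma\rceil)\to r$.*

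## 5 Mirrored Collectives

We now measure what joint reductions are worth. Call a schedule *single-port* if, for each block and step, every node sends at most one and receives at most one message carrying that block. Different blocks may use different ports, so this class contains the mirrored collectives. Put

$$T_\rho=\frac{2\log_3n}{H(\rho)},\qquad \Theta_\rho=\frac{\rho\log_3n}{H(\rho)}.$$

These pairs trace the curve of Theorem 7.

**Theorem 9 (Single-port tradeoff).** *Fix $\rho\in(0,\frac12]$ and let $n\to\infty$. Some uncoded single-port schedule has at most $(1+\rho+o(1))T_\rho$ steps and delay at most $(1+o(1))\Theta_\rho$. Every uncoded single-port schedule that meets the step bound has delay at least $(1-o(1))\Theta_\rho$. Every one that meets the delay bound has at least $(1+\rho-o(1))T_\rho$ steps.*

In base two, the token argument yields words with no two adjacent nonzero digits. Each nonzero digit thus costs one additional step (Appendix C). Since $\rho T_\rho=2\Theta_\rho$, joint reductions save $2\Theta_\rho$ steps at delay $\Theta_\rho$, to leading order.

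At $\rho=\frac12$, the theorem gives $2\log_2n$ steps and delay $\frac13\log_2n$. These are the values of Swing.

## 6 Analytical Evaluation

Table 1 evaluates Theorem 7. The curve is vertical at Trivance, because $H'(\frac23)=0$. Increasing the step count there by a small fraction $\varepsilon$ lowers the delay by a fraction of order $\sqrt\varepsilon$. Swing's delay is reached with only 5.7% more steps than Trivance takes.

| Algorithm | Steps | Delay | Optimal delay at these steps |
|---|---|---|---|
| Trivance | 1.262 | 0.421 | 0.421 |
| TriLight, $\rho=\frac12$ | 1.333 | 0.333 | 0.333 |
| Recursive Doubling | 2 | 0.500 | 0.227 |
| Swing | 2 | 0.333 | 0.227 |
| TriLight, $\rho\approx0.227$ | 2 | 0.227 | 0.227 |

*Table 1: Leading terms, in units of $\log_2n$.*

We can also optimize over the number of steps.

**Corollary 10 (Completion time).** *Fix $\mu=m\beta/\alpha>0$, and let $B\in(1,3)$ solve $(B-1)B^{\mu/2}=2$. As $n\to\infty$, the optimal completion time of uncoded AllReduce on the two-port ring is*

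$$(2+o(1))\,\alpha\log_Bn.$$

*Proof.* Let $y=(B-1)/2=B^{-\mu/2}$. Theorem 6 then reads $n^2\le(4\Theta+5)^4B^{C/\alpha+\mu/2}$. We may assume $\Theta=O(\log n)$, since otherwise $C$ is larger than claimed. This gives the lower bound.

For the upper bound, let $\rho=1-1/B<\frac23$. By (2), $3^{H(\rho)}=B^{1+\mu\rho/2}$. Theorem 7 with $T=\lceil T_\rho\rceil$ gives $C/\alpha=(1+o(1))(1+\mu\rho/2)T_\rho=(2+o(1))\log_Bn$. ∎

| $\mu$ | Trivance | Swing | Best Hierarchical Ring | Optimum |
|---|---|---|---|---|
| 2 | 2.10 | 2.67 | 2.10 | 2.00 |
| 8 | 4.63 | 4.67 | 4.48 | 3.72 |
| 32 | 14.72 | 12.67 | 11.23 | 8.95 |

*Table 2: Leading terms of the completion time, in units of $\alpha\log_2n$.*

## 7 Discussion

**Finite Rings.** Theorems 4 and 6 are not asymptotic, but our balancing argument is. Lemma 2 requires $n>t^6$, far beyond the side lengths of deployed tori. We have not simulated TriLight.

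**Propagation Delay.** The cost model has no per-hop charge, but TriLight does not exploit this. In Lemma 1, the arcs $[0^{k-1}\pm]$ are disjoint and come in pairs of equal size, up to one link overall. The longest messages of the steps therefore sum to at most half the ring. Over all of TriLight, this sum is at most $MN+M=(1+o(1))n$, the same leading term as for Trivance.

**Coding.** Lemma 5 follows a single block through the schedule. We do not know whether mixing blocks can improve the constant in Theorem 7.

## 8 Related Work

Swing [2], Bine trees [5] and Trivance [1] shorten communication distances through number systems with signed digits or a negative base. Our tree generalizes that of Trivance. Its single-port version uses the alternating directions of Swing. Barnett et al. [6] studied hybrids of short-vector and long-vector reductions under link conflicts. The division into lanes follows Träff and Hunold [10].

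The closest lower bounds concern trees or uncombined data. Dinitz, Elkin and Solomon [8] determine, up to constant factors, the tradeoff between depth and total length for spanning trees of points on a line. Theorem 4 is an exact counterpart for rings with port limits. Juurlink, Sibeyn and Rao [7] give a lower bound and an asymptotically optimal algorithm for AllGather on wormhole-routed arrays and rings. Luczynski et al. [9] bound the total message length of a bounded-depth Reduce on a line by dynamic programming, assuming that messages move toward the root. Recent work on AllReduce rates [13, 14] concerns throughput rather than a step budget.

The signed binary words in Appendix C are Reitwiesner's non-adjacent forms [11]. Counting the sizes that a set with few boundary edges can have is a known method in the isoperimetry of trees [12]. The tokens in Lemma 3 make such a count exact for incomplete trees on a ring.

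## 9 Conclusion

For uncoded AllReduce on two-port rings, the ternary entropy function determines the least delay to leading order for all step counts from $2\lceil\log_3n\rceil$ to $n^{o(1)}$. Trivance lies at the endpoint of this curve, and Swing at the endpoint of its single-port counterpart. It remains open whether coding changes the curve, and how much of the gain can be realized on rings of practical size.

## Appendix A: Lower Bound Proofs

**Proof of Lemma 5.** Summed over all steps and all $2n$ directed links, the traffic is at most $2n\Theta m$. By averaging over blocks, weighted by size, the messages of some block have total length at most $2n\Theta$. From now on we consider only these messages.

Choose $L$ links that divide the nodes into arcs of at most $\lceil n/L\rceil\le2n/L$ nodes. Averaging over the rotations of this choice, we may assume that at most $2L\Theta$ messages cross a chosen link. Call them *cut messages*.

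For a cut message $e$ in step $k(e)$, define two sets, allowing empty chains in both:

- $\mathrm{In}(e)$ contains the nodes with a chain to the sender of $e$ in steps before $k(e)$.
- $\mathrm{Out}(e)$ contains the nodes with a chain from the receiver of $e$ in steps after $k(e)$.

Keeping one earliest arrival at each node gives a broadcast tree on $\mathrm{Out}(e)$. The same argument in reversed time gives a reduction tree on $\mathrm{In}(e)$.

Every input must leave its arc, so the sets $\mathrm{In}(e)$ cover all nodes. Let $\tau$ be minimal such that those with $k(e)\le\tau$ already do. Then some node $u_0$ lies in no $\mathrm{In}(e)$ with $k(e)<\tau$. Let $U$ consist of the nodes outside the arc of $u_0$. Item 2 holds by the choice of $\tau$.

For $v\in U$, a chain from $u_0$ to $v$ contains a cut message $e$. Then $u_0\in\mathrm{In}(e)$, so $k(e)\ge\tau$, and $v\in\mathrm{Out}(e)$. This proves item 3. ∎

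**Proof of Theorem 6.** Put $L=\lceil4\Theta\rceil+4$. If $L>n$, then $n<4\Theta+5$ and the claim is trivial. Otherwise apply Lemma 5. Let $\ell^-(u)$ and $\ell^+(u)$ count the block's messages across link $u$ before and after step $\tau$.

Since $y\le1$, Lemma 3 gives $\sum_{u\in S}y^{\ell(u)}\le(1+2y)^t$ for every $t$-step tree on a set $S$. Summing over the covering trees,

$$\sum_{u\in U}y^{\ell^-(u)}\le2L\Theta\,(1+2y)^{\tau-1},\qquad \sum_{u\in U}y^{\ell^+(u)}\le2L\Theta\,(1+2y)^{T-\tau}.$$

The average of $\ell^-+\ell^+$ over $U$ is at most

$$\frac{2n\Theta}{|U|}\le2\Theta+\frac{4\Theta}{L-2}\le2\Theta+1.$$

Apply Jensen's inequality to both sums and multiply:

$$|U|^2\,y^{2\Theta+1}\le(2L\Theta)^2(1+2y)^{T-1}.$$

The claim follows from $|U|\ge n/2$ and $4L\Theta\le(4\Theta+5)^2$. ∎

## Appendix B: Calculations of the Delay

**Proof of Lemma 2.** *Local reduction.* Consecutive nodes of a lane are at most $M$ apart, and $M$ is odd. So each contribution has an offset of absolute value at most $(M-1)/2$ to its target. Write the offset in base $b$ with $a$ digits in $[-h,h]$, where $h=(b-1)/2$.

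Level $j=0,\dots,a-1$ has $h$ steps, indexed by $i=h,\dots,1$. In step $i$, each partial sum whose remaining offset has $j$-th digit $\pm i$ moves by $\pm b^j$. Partial sums at the same node with the same remaining offset have the same target, hence the same block, and are added. After level $j$, digits $0,\dots,j$ are zero. Every contribution therefore reaches its target exactly once.

Within a message of level $j$, digits $0,\dots,j$ of the offsets are prescribed. The message thus holds at most $M/b^{j+1}$ partial sums, each of size $m/(M-1)$. At most $b^j$ messages cross a directed link in one step. Each level therefore adds at most

$$\frac{hM}{b(M-1)}\le\frac12$$

to the delay. With the reversal, the local phases contribute at most $a$. In the local reduction, a node sends and receives at most

$$2h\sum_{j=0}^{a-1}\frac{M}{b^{j+1}}\cdot\frac m{M-1}=m$$

data, and the same holds for the reversal.

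*Lane reduction.* Each message has physical length at most $M(N-1)/2<n/2$, so it follows a shortest path. Let $w_k$ be the fraction of links used in step $k$ of the tree, so that $\sum_kw_k=W$. Rotate and reflect the tree uniformly at random, independently for each lane.

A physical link lies within exactly one virtual link of each lane. Each lane therefore uses a given directed physical link in step $k$ with probability $w_k/2$, and at most once.

By Hoeffding's inequality, the average of $M-1$ independent indicators exceeds its mean by more than $1/t$ with probability at most $e^{-2(M-1)/t^2}\le e^{-2t}$. There are at most $2nt\le2t\,3^t<e^{2t}$ pairs of a directed link and a step. So for some outcome, no pair has such an excess. For that outcome, the lane reduction has delay at most $W/2+1$, and so does its reversal.

In these two phases, a node sends at most $2t+1$ blocks, of total size at most $3m/t^2$. Adding the local phases completes the proof. ∎

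**Proof of Theorem 7.** We begin with two facts about $H$.

First, $H(x)\le x\log_3(2e/x)$. Since $T=n^{o(1)}$, this gives $H(1/T)<H(\rho)$ for large $n$, so $\rho>1/T$. It follows that

$$\frac{\rho T}2\ \ge\ \frac{\log n}{\log(2eT)}\ \to\ \infty.\tag{3}$$

Second, for sequences $\sigma,\sigma'$ in $(0,\frac23]$,

$$H(\sigma)\ge(1-o(1))H(\sigma')\quad\Longrightarrow\quad\sigma\ge(1-o(1))\sigma'.\tag{4}$$

To see this, fix $\eta>0$. The ratio $H((1+\eta)x)/H(x)$ is continuous and exceeds $1$ for $0<x\le\frac2{3(1+\eta)}$. It tends to $1+\eta$ as $x\to0$. It is thus bounded away from $1$, which rules out $\sigma'\ge(1+\eta)\sigma$ for large $n$.

*Lower bound.* Pad the schedule to $T$ steps and let $\sigma=(2\Theta+1)/T$. If $\sigma\ge\frac23$, then $\sigma\ge\rho$. Otherwise $\Theta<T=n^{o(1)}$. Theorem 6 with $y=\sigma/(2(1-\sigma))$ and identity (2) then give $n^{2-o(1)}\le3^{TH(\sigma)}$. By (4), $\sigma\ge(1-o(1))\rho$. In both cases, (3) yields $\Theta\ge(1-o(1))\rho T/2$.

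*Upper bound.* Let $t=\lfloor T/2\rfloor$. Take $b=3$ if $t\le\log^2n$, and otherwise the least odd $b\ge\sqrt t$. Let $a$ be minimal with $M=b^a>t^3$, and put $t'=t-a(b-1)/2$. Then $M=n^{o(1)}$ and $t'=(1-o(1))t$.

In the first case, $a=O(\log\log n)$, and $n\le3^t$ implies $N\le3^{t'}$. In the second, $a\le7$, and $N\le3^{t'}$ holds for large $n$. In both, $a+3=o(\rho T)$ by (3).

Define $\sigma\in(0,\frac23]$ by

$$H(\sigma)=\min\Big\{1,\ \frac{\log_3(N(t'+1))}{t'}\Big\}.$$

Then $H(\sigma)=(1+o(1))H(\rho)$, so $\sigma=(1+o(1))\rho$ by (4).

We claim that $W(N,t')\le\sigma t'+1$. If $\sigma t'+1\ge\frac23t'$, this holds because $\frac23t'$ is the average weight of all words. Otherwise, (1) shows that at least $N$ words have weight $\lceil\sigma t'\rceil$, which again proves the claim.

Lemmas 1 and 2 now give a schedule with $2t\le T$ steps and delay at most $\sigma t'+a+3=(1+o(1))\rho T/2$. Each node sends at most $(2+o(1))m$ data. ∎

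**Proof of Proposition 8.** Let $b$ be the least odd integer with $M=b^r\ge n$, so $M=(1+o(1))n$. Use $n$ equal blocks, one for each target node, and run only the local reduction with $r$ levels and its reversal. By the count in Lemma 2, each step adds at most $M/(bn)$ to the delay. There are $r(b-1)=o(n^\gamma)$ steps, and the delay is at most $r+o(1)$.

Conversely, suppose $\Theta\le r$ and apply Lemma 5 with $L=\lceil\log n\rceil$. At most $(2T+1)^{r-1}$ words of length $T$ have weight below $r$. By Lemma 3, all but $O(T^{r-1}\log n)=o(n)$ nodes $u\in U$ have both $\ell^-(u)\ge r$ and $\ell^+(u)\ge r$. Hence $2n\Theta\ge(2r-o(1))n$. ∎

## Appendix C: Proof of Theorem 9

Call a word *non-adjacent* if no two consecutive digits are nonzero.

**Lower bound.** Repeat the proof of Lemma 3 with $2^t$ tokens, where a message of step $k$ carries $2^{t-k}$. In a single-port tree, every node again keeps at least one token. So the values $\phi(u)$, $u\in S$, are distinct modulo $2^t$.

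Rewrite each $\phi(u)$ by cancelling opposite terms, discarding multiples of $2^t$, and applying the following rules and their negatives:

$$2^i+2^i\to2^{i+1},\qquad 2^{i+1}-2^i\to2^i,\qquad 2^{i+1}+2^i\to2^{i+2}-2^i.$$

The process ends for the same reason as before. It yields distinct non-adjacent words of weight at most $\ell(u)$.

Let $Z_t$ be the sum of $y^{\text{weight}}$ over non-adjacent words of length $t$. Then $Z_0=1$, $Z_1=1+2y$ and $Z_t=Z_{t-1}+2yZ_{t-2}$. By induction, $Z_t\le\lambda^{t+1}$, where $\lambda>1$ solves $\lambda^2=\lambda+2y$. For a single-port schedule, the trees of Lemma 5 are single-port. The proof of Theorem 6 therefore gives

$$n^2\le(4\Theta+5)^4\,\lambda^{T+1}\,y^{-2\Theta-1}.$$

Choose $\lambda=1/(1-\rho)$ and $y=\rho/(2(1-\rho)^2)\le1$. These satisfy $\lambda^2=\lambda+2y$ and $\lambda^{1+\rho}y^{-\rho}=3^{H(\rho)}$. For both claims we may assume $\Theta=O(\log n)$. Taking logarithms,

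$$\big(T-(1+\rho)T_\rho\big)\log\lambda+2\,(\Theta-\Theta_\rho)\log\frac1y\ \ge\ -O(\log\log n).$$

This proves the lower bound on steps for $\rho\le\frac12$. It also proves the lower bound on delay for $\rho<\frac12$, where $y<1$.

The derivative of $H(\rho)/(1+\rho)$ is $\log_3(1/y)/(1+\rho)^2$, so $(1+\rho)T_\rho$ decreases on $(0,\frac12]$. A schedule that meets the step bound for $\rho=\frac12$ thus meets it for every smaller $\rho$. Letting $\rho\uparrow\frac12$ gives the delay bound at $\frac12$.

**Construction.** By (1), there is an integer $g=(1+o(1))T_\rho/2$ such that at least $n$ words of length $g$ have weight $r=\lceil\rho g\rceil$. Inserting a $0$ after each nonzero digit turns them into distinct non-adjacent words of length $g+r$.

Form a ring with one special link, followed by one link for each non-adjacent word of length $g+r$ and weight at most $r$, in lexicographic order. In a preliminary step, one end of the special link informs the other. Then apply the rule of Section 4.1 to the remaining arc. These words are closed under replacing a digit by $0$, so the argument of Lemma 1 gives a spanning broadcast tree. Its steps are link-disjoint, and each link is crossed at most $r$ times.

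We check that the tree is single-port. The two initial nodes send in one direction only after the preliminary step. Consider a node informed in step $k$ at the boundary between $[p+]$ and $[p0]$; the other case is symmetric. Its two links carry the last word of $[p+]$ and the first word of $[p0]$. These are

$$p\,{+}\,0\,{-}\,0\,{-}\cdots\qquad\text{and}\qquad p\,0\,{+}\,0\,{+}\,0\cdots,$$

each continued with zeros once its weight reaches $r$. So the node sends clockwise only in steps $k+1,k+3,\dots$ and counterclockwise only in steps $k+2,k+4,\dots$.

Let $t=g+r+1$, let $M$ be the least power of three above $t^3$, and let $N=\lceil n/M\rceil$. The special link and the all-zero link divide the tree into two halves that are mirror images. Delete leaves until the halves have $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ nodes.

Deleting a leaf and its message merges two links that carry the same remaining messages. Link-disjointness and the bound $r$ are therefore preserved. Every message after the preliminary one stays within a half, so all lengths are at most $(N-1)/2$.

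Now apply Lemma 2 with $b=3$ and $t'=t$. Split each local step into a clockwise and a counterclockwise step. This makes the schedule single-port and adds $O(\log\log n)$ to the steps and the delay. The result has $2(g+r)+O(\log\log n)=(1+\rho+o(1))T_\rho$ steps and delay at most $r+O(\log\log n)=(1+o(1))\Theta_\rho$. ∎
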